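# When Can Peers Replace the Server? Welfare Guarantees for Request Dispatching in Peer-to-Peer Crowdsensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Gao, Duan, and Huang proposed replacing the data server of a mobile crowdsensing system by a market in which sensing users sell data to their peers. This saves the server's operating cost. However, users then compete for the server's former revenue and waste part of it on redundant sensing. We ask how much of that revenue survives as welfare, and how the answer depends on the rule that dispatches requests to sensors. We use their nonatomic model, with bounded types, no upload limits, and the same fixed price for each quality in both architectures.

For independent uniform values and sensing costs, at least one third survives under every rule, and their matching-quality rule attains this bound. Sending every request to the top-quality sensors preserves at least one half, for any number of qualities, whenever the cost density given the value is nonincreasing. Among rules that see only prices and market shares, this guarantee is optimal on that class of populations. A rule that departs from it at even one state with all choices occupied has a strictly smaller guarantee. For uniform costs and arbitrary independent values, the guarantee of their cross-quality rule is exactly 1/2, 1/4, and 0 with one, two, and at least three qualities, respectively.

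## 1 Introduction

### 1.1 Background and Motivations

In the peer-to-peer (P2P) crowdsensing market of Jiang *et al.* [1], each user senses a data item, buys it from another user, or abstains. The item comes in several quality grades, each with a posted price. The server only tells each requester which sensor to contact. Two rules for doing so are studied in [1]. The *matching-quality* rule picks a random sensor of the requested grade. The *cross-quality* rule picks a random sensor of that grade or higher, who downsamples if necessary.

The purpose of this architecture is to avoid the cost of storing and distributing data centrally. It also has a cost of its own. Money paid to a server is a transfer, whereas money paid to whoever holds the data induces more users to sense an item that is already available. A user who would have bought a high grade may even switch to sensing a low grade in order to sell it. Hence P2P sharing can yield less welfare than the server it replaces, even at identical prices.

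The welfare evaluation in [1] is numerical, and it finds little difference between the two rules. A later study of edge caching [2] compares peer sharing with a server-only system by simulation, for a single quality. Benjaafar *et al.* [3] analyze ownership and welfare in the sharing of a homogeneous product. Fang *et al.* [4] and Liu *et al.* [5] prove tight bounds on the welfare lost when a platform maximizes its revenue or profit. The model of [5] permits quality downgrading, and its optimal menus match qualities exactly. There, each provider serves one consumer, the two sides are separate populations, and the platform sets wages knowing the type distributions. Here, one sensor can serve many requesters, and users choose their side.

Waste from excess entry is classical [6], [7]. Hoppe *et al.* [8] and Frankel and Kartik [9] quantify related waste in signaling models with one-dimensional types, the latter in terms of elasticities. Our single-quality constant is of this familiar kind: it is the producers' surplus share under isoelastic supply. The difficulty with several qualities is that paying one grade can destroy the demand for another. To our knowledge, neither the resulting worst-case loss nor the dispatch rule that minimizes it has been studied.

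### 1.2 Solutions and Contributions

We address two questions:

- How profitable must a server be before it can outperform the P2P market at the same prices?
- Which sensors should receive the requests?

Both concern the *recovery ratio*, which is the users' gain from P2P sharing divided by the revenue that the server would have collected. P2P sharing yields at least the server's welfare exactly when this ratio is at least the server's profit margin. We call the worst-case ratio of a rule its *guarantee*.

We also introduce the *top-quality* rule, which sends every request to a sensor of the highest grade. Table 1 collects the guarantees for $K\ge2$ grades.

**Table 1. Worst-case recovery ratios.**

| Population | Grades | Matching | Cross | Top |
|---|---|---|---|---|
| Uniform on $[0,1]^2$, as in [1] | $K\ge2$ | $1/3$ | in $[1/3,\,3/7]$ | $1/2$ |
| Uniform costs, arbitrary independent values | $K=2$ | $0$ | $1/4$ | $1/2$ |
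| Uniform costs, arbitrary independent values | $K\ge3$ | $0$ | $0$ | $1/2$ |
| Cost elasticity at most $\beta$ (Definition 4) | $K\ge2$ | $0$ | $0$ | $1/(1+\beta)$ |

Our contributions are the following.

- *A bound for all rules.* With uniform types, every equilibrium of every rule is at least as good as a server whose margin is at most $1/3$. The constant is sharp (Theorem 1).
- *An optimal rule and its characterization.* On populations with cost elasticity at most $\beta$, the top-quality rule has the best guarantee (Theorem 2). Every rule with this guarantee agrees with it at all states where every choice is occupied (Theorem 3).
- *The effect of downsampling.* With uniform types, the welfare under any two rules differs by a factor of at most three. With uniform costs, two values, and three grades, cross-quality sharing can destroy almost all the welfare of matching-quality sharing (Theorem 4).

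Theorem 1 uses integration along rays, a technique from multiproduct pricing [10], and the unimodality notion of [11]. The top-quality rule resembles a winner-take-all contest [12], although our objective is the participants' surplus rather than their effort. One entry of Table 1 is only an interval, and we do not determine its exact value.

Section 2 gives the model. Sections 3, 4, and 5 treat arbitrary rules, the top-quality rule, and the cross-quality rule. Section 6 concludes, and the appendices contain the proofs.

## 2 System Model

### 2.1 Users and Data Qualities

We use the quality-aware model of [1, Secs. 4–5] and allow general type distributions. There is a unit mass of users. A user's type $(v,c)\in[0,\infty)^2$ consists of a value factor and a sensing cost factor. A *population* is a distribution of types with bounded support, under which $c$ has a density given $v$.

A *menu* consists of a transmission cost $s\ge0$ and three positive, strictly increasing sequences $(f_k)$, $(g_k)$, $(p_k)$, for $k=1,\dots,K$. They correspond to $wf(q_k)$, $g(q_k)$, and $p\,h(q_k)$ in [1]. Given sharing benefits $\Phi=(\Phi_1,\dots,\Phi_K)\ge0$, the payoffs are:

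- $vf_k-cg_k+\Phi_k$ for a *sensor* of grade $k$;
- $vf_k-s-p_k$ for a *requester* of grade $k$;
- $0$ for an *alien*, who abstains.

The best payoff without sensing and the best payoff overall are
$$
U(v)=\max\{0,\max_k(vf_k-s-p_k)\},\qquad
u_\Phi(v,c)=\max\{U(v),\max_k(vf_k-cg_k+\Phi_k)\}.
$$
The *class* $j(v)$ is the grade that attains $U(v)$, with ties broken in a fixed way. Class $0$ stands for abstaining, and $p_0=0$. All other ties have probability zero.

Put $a_k(v)=vf_k-U(v)$. The advantage of sensing grade $k$ over not sensing is then $a_k(v)+\Phi_k-cg_k$. By definition,
$$
a_k(v)\le p_k+s\ \text{ with equality in class }k,
\qquad a_k(v)\ge p_{j(v)}\ \text{ for }k\ge j(v). \tag{1}
$$

Let $S_k$, $R_k$, and $A$ be the masses of grade-$k$ sensors, grade-$k$ requesters, and aliens when users respond optimally to $\Phi$. The *market state* $(S,R,A)$ is *interior* if all $2K+1$ masses are positive. The users' total payoff, the requesters' payments, and the sensors' receipts are
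$$
W(\Phi)=\mathbb E\,u_\Phi,\qquad B(\Phi)=\sum_kp_kR_k,\qquad P(\Phi)=\sum_k\Phi_kS_k .
$$

### 2.2 Dispatch Rules

**Definition 1 (Dispatch Rule and Equilibrium).** A dispatch rule maps each price vector and market state to a row-stochastic matrix $D$ with $D_{ik}=0$ for $k<i$. The fraction $D_{ik}$ of grade-$i$ requests is spread evenly over the grade-$k$ sensors. An equilibrium is a vector $\Phi\ge0$ whose induced state satisfies
$$
\Phi_kS_k=\sum_{i\le k}D_{ik}\,p_iR_i\qquad\text{for all }k. \tag{2}
$$

We consider three particular rules.

- *Matching-quality:* $D_{kk}=1$, so $\Phi_kS_k=p_kR_k$.
- *Top-quality:* $D_{iK}=1$, so $\Phi_KS_K=B(\Phi)$.
- *Cross-quality:* $D_{ik}=S_k/T_i$ for $k\ge i$, where $T_i=\sum_{k\ge i}S_k$.

For the cross-quality rule we use the equilibrium condition of [1], which implies (2) and also specifies the benefit of an unused grade:
$$
\Phi_k=\Delta_1+\dots+\Delta_k,\qquad \Delta_k\ge0,\qquad \Delta_kT_k=p_kR_k. \tag{3}
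$$
At interior states, (2) and (3) are equivalent for this rule. Under other rules, we set $\Phi_k=0$ for a grade that receives no payments. This convention affects no choice or payoff outside a null set.

### 2.3 Server Benchmark

In the server-client architecture, the server holds a top-grade copy of the data and sells each grade $k$ at the same price $p_k$. The cost of sensing one copy is negligible in a nonatomic population. Requesters still bear $s$. Users may sense for themselves, but they earn nothing from sharing.

Thus users obtain $W(0)$, and the server collects $B_0=B(0)$. We always assume $B_0>0$. If $C$ is the operating cost that P2P sharing would save, the server-client welfare is $W(0)+B_0-C$.

**Definition 2 (Recovery Ratio).** The recovery ratio of an equilibrium $\Phi$ is
$$
\rho=G/B_0,\qquad\text{where } G=W(\Phi)-W(0).
$$
For fixed $K$, the *guarantee* of a rule on a family of populations is the infimum of $\rho$ over those populations, all menus, and all equilibria.

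The P2P welfare $W(\Phi)$ is at least the server-client welfare if and only if $(B_0-C)/B_0\le\rho$. A guarantee is therefore the largest profit margin at which replacing the server is always safe.

Let $L=B_0-B(\Phi)$ be the payments lost because requesters have become sensors.

**Proposition 1.** *Each of the three rules has an equilibrium, and that of the top-quality rule is unique. At every equilibrium of every rule, a positive mass of users senses, and*
$$
0\le G\le P(\Phi)=B(\Phi)\le B_0=P(\Phi)+L. \tag{4}
$$

In particular, $0\le\rho\le1$. It follows that $W(\Phi)\ge\rho\,(W(0)+B_0)$, so $\rho$ also bounds the welfare relative to a server that costs nothing to operate.

## 3 Welfare Analysis under an Arbitrary Rule

We first give a bound that uses only budget balance.

**Definition 3 (Unimodality [11]).** For $\alpha>0$, a population is *$\alpha$-unimodal* if its type has the law of $YZ$, where $Z$ is a random vector, $Y$ is independent of $Z$, and $\Pr(Y\le y)=y^\alpha$ on $[0,1]$.

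Every density on the quadrant that is nonincreasing along rays from the origin is 2-unimodal [11]. Values and costs may be correlated.

For $\gamma,\beta>0$, let $\Pi_{\gamma,\beta}$ be the population on $[0,1]^2$ with $\Pr(v\le x,\,c\le y)=x^\gamma y^\beta$. Taking $Y=\max(v,c)$ shows that it is $(\gamma+\beta)$-unimodal. The uniform population of [1] is $\Pi_{1,1}$.

**Theorem 1 (Arbitrary Rules).**

*(a) If the population is $\alpha$-unimodal, then $\rho\ge1/(1+\alpha)$ at every equilibrium of every rule.*

*(b) For every $\Pi_{\gamma,\beta}$ and every $K\ge2$, there is a menu at which every matching-quality equilibrium has $\rho=1/(1+\gamma+\beta)$.*

For uniform types, every equilibrium welfare thus lies between $W(0)+B_0/3$ and $W(0)+B_0$. Changing the rule alters welfare by a factor of at most three, however many grades there are.

In the menu for part (b), the low grade attracts sensors in two ways. Some aliens pay to sense it, and some high-grade sensors give up quality to sell it. The exponents $\beta$ and $\gamma$ measure these two sources of waste. The next section removes the second.

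## 4 Welfare Analysis with Top-Quality Dispatching

### 4.1 The Optimal Guarantee

Let $F(c\mid v)$ be the conditional distribution function of the cost.

**Definition 4 (Cost Elasticity).** For $\beta>0$, the family $\mathcal C_\beta$ consists of the populations satisfying $cF'(c\mid v)\le\beta F(c\mid v)$ for almost every $v$ and almost every $c>0$.

This places no condition on the marginal distribution of values. Every population with nonincreasing conditional cost densities on $(0,\infty)$ lies in $\mathcal C_1$. Also, $\Pi_{\gamma,\beta}\in\mathcal C_\beta$.

**Theorem 2 (Optimal Guarantee).** *Let $K\ge1$.*

*(a) For every population in $\mathcal C_\beta$ and every menu, the top-quality equilibrium has $\rho\ge1/(1+\beta)$.*

*(b) No rule has a larger guarantee, even on the single population $\Pi_{\gamma,\beta}$, for any $\gamma>0$.*

Intuitively, a requester who is drawn into sensing by this rule obtains data at least as good as the data she would have bought. Her former payment is never lost through a fall in quality.

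### 4.2 Uniqueness of the Optimal Rule

A rule could try to pay lower grades only when the prices and market shares make this look harmless. The next theorem shows that no interior state is safe for doing so.

**Theorem 3 (Characterization).** *Let $K\ge2$. Suppose that, at some price vector and some interior state $(S,R,A)$, a rule sends a positive mass of requests to a grade $m<K$. Put $Q=\sum_kp_k(S_k+R_k)$. Then its guarantee on $\mathcal C_\beta$ is at most*
$$
\frac1{1+\beta}\cdot\frac{Q}{Q+p_{m+1}S_m}. \tag{5}
$$
*Consequently:*

*(a) Every rule with guarantee $1/(1+\beta)$ on $\mathcal C_\beta$ agrees with the top-quality rule at all interior states.*

*(b) A rule that sends some requests to grade $K-1$ at every price vector and interior state has guarantee zero on $\mathcal C_\beta$.*

Part (b) covers both rules of [1]. It also covers a rule that sends 99% of requests to the top grade and matches the rest exactly.

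## 5 Welfare Analysis with Cross-Quality Data Sharing

The populations used for Theorem 3 have correlated values and costs. We now keep the cost distribution of [1] and vary only the values. Let $\mathcal U\subset\mathcal C_1$ be the family in which $c$ is uniform on $[0,1]$ and independent of $v$.

By Theorem 2, the top-quality rule has guarantee $1/2$ on $\mathcal U$. The matching-quality rule has guarantee zero for $K\ge2$, by Theorem 1(b) with $\beta=1$ and $\gamma\to\infty$.

To analyze the cross-quality rule, let $V(\Phi)$ be the total consumed value net of transmission. A sensor of grade $k$ contributes $vf_k$ to it, and a requester contributes $vf_k-s$.

**Proposition 2.** *For a population in $\mathcal U$, every equilibrium of every rule satisfies*
$$
2G=B_0+V(\Phi)-V(0)+\mathbb E\,[u_\Phi(v,1)-u_0(v,1)]. \tag{6}
$$

The last term is nonnegative. Hence a rule can recover less than one half only by reducing consumed value.

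**Theorem 4 (Cross-Quality Sharing).**

*(a) The guarantee of the cross-quality rule on $\mathcal U$ is $1/2$ for $K=1$, $1/4$ for $K=2$, and $0$ for $K\ge3$.*

*(b) For $K\ge2$, its guarantee on the uniform population lies in $[1/3,\,3/7]$.*

*(c) There are a population in $\mathcal U$ and a sequence of three-grade menus along which the welfare of every cross-quality equilibrium stays bounded, while the welfare of every matching-quality equilibrium tends to infinity.*

The change between two and three grades has a simple cause. With two grades, the low grade's benefit is limited by its own customers, who start sensing if it grows too large. With three grades, a middle grade that nobody requests still earns the low grade's benefit through downsampling. It can then draw away every customer of the top grade.

## 6 Conclusion

We compared P2P crowdsensing with the server it is meant to replace. At the same prices and with uniform types, replacement is safe under every dispatch rule when the server's margin is at most one third. Top-quality dispatching raises this threshold to one half, and it keeps that threshold for all populations in $\mathcal C_1$. Neither rule of [1] has a positive guarantee on that family once there are two grades.

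These are worst-case results at fixed prices, and they do not rank the rules on each instance. The model also has no upload limits, which matters because the top-quality rule concentrates traffic on one grade. Adding such limits, and closing the gap in Theorem 4(b), remain open.

## Appendix A: Proof of Proposition 1

Summing (2) gives $P(\Phi)=B(\Phi)$. Since $\Phi\ge0$, a user who does not sense at $\Phi$ makes the same choice at $0$. Hence $B(\Phi)\le B_0$. Each user's gain $u_\Phi-u_0$ lies between zero and the benefit she receives at $\Phi$. This proves (4). If nobody sensed, we would have $0=P(\Phi)=B(\Phi)=B_0$, a contradiction.

The market state is continuous in $\Phi$, because ties involving a sensing option have probability zero. Types are bounded, so there is an $M$ such that everybody senses whenever some $\Phi_k\ge M$.

On $[0,M]^K$, the function $\Phi_kS_k-p_kR_k$ is therefore nonpositive on the face $\Phi_k=0$ and nonnegative on the face $\Phi_k=M$. By the Poincaré–Miranda theorem, continuous functions with these boundary signs have a common zero. This gives a matching-quality equilibrium. The same argument applies to $\Delta_kT_k-p_kR_k$ in the variables $\Delta$.

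For $\Phi=(0,\dots,0,\phi)$, the function $\phi S_K-B$ is continuous and nondecreasing. It is negative at $0$ and nonnegative at $M$. At a zero we have $S_K>0$, since otherwise $B=B_0$. The function is thus strictly increasing beyond any zero, so the zero is unique. ∎

The following lemma extends our examples to more grades.

**Lemma 1.** *For any population and menu, one can add a new lowest grade without changing $W(0)$, $B_0$, or the equilibrium outcomes of the three rules. If one starts from a single grade and adds any number of grades in this way, the same holds for every rule.*

*Proof.* Add $(f',g',p')=(\theta f_1/2,\,g_1/2,\,p_1/2)$, with $\theta\in(0,1)$ so small that $vf'<p'$ for all types. Nobody requests the new grade, and it cannot serve other requests. Its benefit is therefore zero; under (3), this uses the fact that some users sense. Its sensing payoff is at most $(vf_1-cg_1)/2$, so almost every user prefers either abstaining or sensing grade 1. For the last assertion, all requests are for the top grade, and every rule must send them there. ∎

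## Appendix B: Proof of Theorem 1

**Part (a).** Define a user's net outlay $\tau$ to be $p_k+s$ for a grade-$k$ requester, $-\Phi_k$ for a grade-$k$ sensor, and $0$ for an alien. Every payoff is a linear function of $(v,c)$ minus the outlay.

Fix a vector $z$ and put $\psi(y)=u_\Phi(yz)$. This is a maximum of finitely many affine functions, so $\tau(yz)=y\psi'(y)-\psi(y)$ for almost every $y$. Integration by parts gives
$$
\int_0^1\tau(yz)\,\alpha y^{\alpha-1}dy
=\alpha\psi(1)-(1+\alpha)\int_0^1\psi(y)\,\alpha y^{\alpha-1}dy .
$$
Averaging over $Z$, we obtain for every $\Phi\ge0$
$$
(1+\alpha)W(\Phi)+B(\Phi)-P(\Phi)+s\sum_kR_k(\Phi)=\alpha\,\mathbb E\,u_\Phi(Z).
$$
Subtract this identity at $0$ from the identity at an equilibrium, where $B=P$:
$$
(1+\alpha)G=B_0+s\sum_k\big(R_k(0)-R_k(\Phi)\big)+\alpha\,\mathbb E\,[u_\Phi(Z)-u_0(Z)].
$$
The last two terms are nonnegative, which proves (a).

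**Part (b).** By Lemma 1, take $K=2$. Put $\alpha=\gamma+\beta$ and $\varepsilon=4^{-(1+\alpha)}$, and let
$$
s=0,\qquad f=(\varepsilon,1),\qquad g=(1-\varepsilon,1),\qquad p=(\varepsilon/2,\,2).
$$
Users with $1/2<v<c$ request at $\Phi=0$, so $B_0>0$. Users with $v<1/2$ never request. Nobody requests grade 2, so an equilibrium has the form $\Phi=(\phi,0)$.

Sensing grade 1 exceeds the payoff $\max(0,v-c)$ by $\phi-N(v,c)$, where
$$
N(v,c)=\max\{(1-\varepsilon)c-\varepsilon v,\ (1-\varepsilon)v-\varepsilon c\}.
$$
The function $N$ is homogeneous of degree one, and
$$
(1-2\varepsilon)\max(v,c)\le N(v,c)\le\max(v,c).
$$

If $\phi>1/4$, all of $[0,1/4]^2$ senses grade 1. Then $\phi S_1>\varepsilon>p_1R_1$, a contradiction. Hence $\phi\le1/4$, and $\{N<\phi\}\subset[0,1/2)^2$.

It follows that the grade-1 sensors are exactly the users with $N<\phi$. None of them requested before, so $L=0$ and $B_0=\phi S_1$. Each gains $\phi-N$, and nobody else gains. By homogeneity, $\Pr(N<y)=\kappa y^\alpha$ for $0\le y\le\phi$, with a constant $\kappa$. Therefore
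$$
G=\int_0^\phi\kappa y^\alpha\,dy=\frac{\phi S_1}{1+\alpha}=\frac{B_0}{1+\alpha}. \qquad ∎
$$

## Appendix C: Proof of Theorem 2

**Part (a).** Let the equilibrium be $(0,\dots,0,\phi)$. Fix $v$, and abbreviate $F=F(\cdot\mid v)$, $a_k=a_k(v)$, and $j=j(v)$. Write $G(v)$, $P(v)$, $L(v)$ for the conditional contributions to $G$, $P$, $L$.

At benefits $(0,\dots,0,t)$, a user senses grade $K$ exactly when $c<x(t)$, where
$$
x(t)=\min\left\{\frac{a_K+t}{g_K},\ \min_{k<K}\frac{a_K-a_k+t}{g_K-g_k}\right\}.
$$
Her optimal payoff increases at rate one in $t$ in that case, and is otherwise constant. Thus
$$
G(v)=\int_0^\phi F(x(t))\,dt .
$$

At $\Phi=0$, users sense exactly when $c<c_0=\max_ka_k/g_k$. Define
$$
H(t)=tF(x(t))+p_j\big(F(x(t))-F(c_0)\big)_+ .
$$
This function is absolutely continuous. Since $x(0)\le c_0$, we have $H(0)=0$. Also $H(\phi)=P(v)+L(v)$. For almost every $t$,
$$
H'(t)=F(x(t))+\big(t+p_j\mathbf 1\{x(t)>c_0\}\big)\,x'(t)\,F'(x(t)).
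$$

The coefficient of $F'$ is at most $x(t)$, for the following reasons.

- Every affine piece of $x$ has a nonnegative intercept, so $tx'(t)\le x(t)$. This settles the case $x(t)\le c_0$.
- If $x(t)>c_0$, the best alternative at cost $x(t)$ is not to sense. Then $x(t)=(a_K+t)/g_K$ locally, and (1) gives $(t+p_j)x'(t)\le x(t)$.

Hence $H'\le(1+\beta)F(x(t))$ almost everywhere. Integrating gives $P(v)+L(v)\le(1+\beta)G(v)$. Averaging over $v$ and using (4) proves (a).

**Part (b).** By Lemma 1, take $K=1$. Let $s=0$, $f_1=1$, $p_1=1/2$, and $g_1=n\to\infty$. Write $\phi$ for the equilibrium benefit.

Users with $c<\phi/n$ sense, and users with $c>(1+\phi)/n$ do not. Since $\phi S_1=R_1/2\le1/2$, we get $\phi=o(n)$. Then $S_1\to0$ and $R_1\to1-2^{-\gamma}$, so $\phi\to\infty$. For large $n$,
$$
G\le\mathbb E\,(1+\phi-nc)_+=\frac{(1+\phi)^{1+\beta}}{(1+\beta)n^\beta},
\qquad
B_0\ge\phi S_1\ge\frac{\phi^{1+\beta}}{n^\beta}.
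$$
Thus $\limsup\rho\le1/(1+\beta)$. ∎

## Appendix D: Proof of Theorem 3

Fix the given prices and interior state, and define $\Phi$ by (2). Then $\Phi_m>0$. We construct menus and populations for which $\Phi$ induces exactly this state, and is therefore an equilibrium. The prices and $\Phi$ stay fixed as $\varepsilon\to0$.

**Step 1: The menu.** Choose $M>p_K+\max_k\Phi_k$, and set
$$
s=0,\qquad f_k=\varepsilon+\varepsilon^2+\dots+\varepsilon^k,\qquad g_k=\varepsilon^{-k}.
$$
Put $f_0=0$. We use the values $v_k=M\varepsilon^{-k}$ and $w=p_{m+1}\varepsilon^{-(m+1)}$.

We have $v_k(f_k-f_l)\ge M$ for $0\le l<k$, and $v_k(f_l-f_k)=O(\varepsilon)$ for $l>k$. For small $\varepsilon$, the value $v_k$ is therefore in class $k$, and
$$
a_l(v_k)+\Phi_l<0\ \ (l<k),\qquad a_k(v_k)=p_k,\qquad a_l(v_k)=O(1)\ \ (l>k). \tag{7}
$$

Likewise, $w(f_{m+1}-f_m)=p_{m+1}$, while $w(f_m-f_l)\ge p_{m+1}/\varepsilon$ for $0\le l<m$ and $w(f_l-f_{m+1})=O(\varepsilon)$ for $l>m+1$. So $w$ is in class $m+1$, and
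$$
a_l(w)+\Phi_l<0\ \ (l<m),\qquad a_m(w)=0,\qquad a_l(w)=O(1)\ \ (l>m). \tag{8}
$$

**Step 2: The population.** Let $\Pr(Y\le y)=y^\beta$ on $[0,1]$, and put $X_k=p_k+\Phi_k$. We create one group of users for each of the $2K+1$ choices.

| Intended choice | Value | Cost |
|---|---|---|
| Alien | $0$ | $Y$ |
| Requester of grade $k$ | $v_k$ | $Y$ |
| Sensor of grade $k\ne m$ | $v_k$ | $X_k\varepsilon^kY$ |
| Sensor of grade $m$ | $w$ | $\Phi_m\varepsilon^mY$ |

In the alien and requester groups, sensing is worthwhile only if $Y=O(\varepsilon)$.

In a sensor group, the intended grade has advantage $X_k(1-Y)$ or $\Phi_m(1-Y)$ over not sensing. By (7) and (8), lower grades have negative advantage, and so do higher grades unless $Y=O(\varepsilon)$. These exclusions also hold at zero benefits.

Thus, at $\Phi$, each group makes its intended choice with probability $1-O(\varepsilon^\beta)$. The matrix whose columns are the groups' choice distributions tends to the identity. Apply its inverse to the prescribed state. The resulting group weights sum to one and converge to that state, so they are positive for small $\varepsilon$.

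The mixture with these weights induces exactly the prescribed state. It lies in $\mathcal C_\beta$, because the inequality $cF'\le\beta F$ is preserved by mixtures.

**Step 3: The ratio.** Individual gains are at most $\max_k\Phi_k$, and individual lost payments are at most $p_K$. The events $Y=O(\varepsilon)$ therefore contribute nothing in the limit. In particular, neither do the alien and requester groups.

In sensor group $k\ne m$, the mean lost payment and the mean gain converge to
$$
\lambda_k=p_k\big(1-(p_k/X_k)^\beta\big)
\quad\text{and}\quad
\mathbb E\,[X_k(1-Y)-(p_k-X_kY)_+]=\frac{\Phi_k+\lambda_k}{1+\beta}.
$$
In sensor group $m$, all but a vanishing fraction request grade $m+1$ at zero benefits. The corresponding limits are $p_{m+1}$ and $\Phi_m/(1+\beta)$.

Put $Q'=P(\Phi)+\sum_{k\ne m}\lambda_kS_k$. Since $P(\Phi)=\sum_kp_kR_k$ and $\lambda_k\le p_k$, we have $Q'\le Q$. By (4),
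$$
G\to\frac{Q'}{1+\beta},\qquad B_0\to Q'+p_{m+1}S_m .
$$
This proves (5), and hence (a).

For (b), take $m=K-1$, fix $p_1,\dots,p_{K-1}$, and let $p_K\to\infty$. Choose interior states with $S_{K-1}\ge1/2$ and $S_K+R_K\le1/p_K$. Then $Q\le p_{K-1}+1$, and (5) tends to zero. ∎

## Appendix E: Proof of Proposition 2

Fix $v$ and write $u(c)=u_\Phi(v,c)$. For almost every $c$, the quantity $u-cu'$ is the user's payoff before sensing costs. It equals her net consumed value, plus her sharing benefit, minus the price she pays. Also,
$$
\int_0^1(u-cu')\,dc=2\int_0^1u\,dc-u(1).
$$
Averaging over $v$ gives
$$
2W(\Phi)=V(\Phi)+P(\Phi)-B(\Phi)+\mathbb E\,u_\Phi(v,1).
$$
Subtracting the same identity at $0$ and using $P(\Phi)=B(\Phi)$ yields (6). ∎

## Appendix F: Proof of Theorem 4

For $K=1$ all rules coincide, and Theorem 2 gives the guarantee $1/2$.

### F.1 The lower bound for two grades

By (6), it suffices to prove $V(0)-V(\Phi)\le B_0/2$. Rescale payoffs so that $g_1=1$.

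Since $\Phi_2\ge\Phi_1$, no sensor moves to a lower grade when the benefits change from $0$ to $\Phi$. By (1), a new sensor whose grade is at least her class does not reduce $V$. The only possible losses come from class-2 requesters who become grade-1 sensors. Each reduces $V$ by $p_2-a_1(v)$. There are no such users if $\Phi_1=0$.

Suppose $\Phi_1>0$. Since $T_1>0$, condition (3) gives $R_1>0$. Put $x=p_1+s+\Phi_1$, and let $\mu>0$ be the mass of class 1. All class-1 users with $c<x$ sense. Hence $x<1$, $T_1\ge\mu x$, and $R_1\le\mu(1-x)$.

Now (3) gives $\Phi_1x\le p_1(1-x)$. Since $x\ge p_1+\Phi_1$, we obtain
$$
\Phi_1\le1-x,\qquad (p_1+\Phi_1)^2\le p_1. \tag{9}
$$

Fix a value $v$ of class 2. Put $a=a_1(v)$ and $y=a+\Phi_1$, so $y\le x$ by (1). Suppose that a set of costs of length $\ell>0$ switches from requesting to sensing grade 1. This set lies in $[\max(a,0),\,y]$.

Once grade 1 beats grade 2 at some cost, it does so at every higher cost. All users with $c>y$ therefore request, both at $\Phi$ and at $0$. The server's conditional revenue thus satisfies
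$$
B_0(v)\ge p_2(\ell+1-y).
$$

*Case 1: $a\ge0$.* By (9), $\ell\le\Phi_1\le1-y$. The loss is at most $p_2\ell\le B_0(v)/2$.

*Case 2: $a<0$.* By the arithmetic–geometric mean inequality and (9),
$$
y(p_1-a)\le(p_1+\Phi_1)^2/4\le p_1/4 .
$$
Since $\ell\le y<1$, we also have $\ell/y\le\ell+1-y$. Using $p_2>p_1$, the loss is
$$
\ell(p_2-a)\le p_2\,\ell\,\frac{p_1-a}{p_1}\le\frac{p_2\ell}{4y}\le\frac{B_0(v)}4 .
$$

Averaging over $v$ proves $\rho\ge1/4$.

### F.2 The upper bounds for two grades

Both examples use the following lemma.

**Lemma 2.** *Consider a sequence of populations in $\mathcal U$ with $v\le1$, and two-grade menus with $s=0$, $g=(1,n^5)$, $f_2,p_2=O(n)$, and a fixed $p_1\in(0,1)$. Suppose that the mass of class 1 tends to one as $n\to\infty$. At cross-quality equilibria:*

1. *All grade-2 sensors, at $\Phi$ or at $0$, have $c=O(n^{-2})$.*
2. *$p_1+\Phi_1\to\sqrt{p_1}$.*
3. *The last term of (6) is zero for large $n$.*

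*Proof.* By Section F.1, $x=p_1+\Phi_1<1$. Users with $c<\Delta_2/n^5$ sense grade 2, so
$$
\Delta_2\min(1,\Delta_2/n^5)\le p_2R_2=O(n).
$$
Thus $\Delta_2=O(n^3)$. Sensing grade 2 requires $cn^5\le f_2+\Phi_2$, which proves the first claim.

For large $n$, class-1 users therefore sense exactly when $c<x$. Condition (3) becomes $(x-p_1)x=p_1(1-x)+o(1)$, so $x^2\to p_1$. Finally, $a_1(v)+\Phi_1\le x<1$, so no user with $c=1$ senses. ∎

Users with $c=O(n^{-2})$ contribute only $O(1/n)$ to $B_0$ and $V$. We may therefore ignore grade-2 sensing in the following limits.

*The bound $1/4$ on $\mathcal U$.* Fix $r\in(0,1)$. Let $v=1$ with probability $n^{-1/2}$, and $v=1/2$ otherwise. Take
$$
f=(2,\,2+n),\qquad p=(r^2,\ r^2+n-1/n).
$$
The low value is in class 1. The high value is in class 2, with $a_1(1)=r^2-1/n$.

By Lemma 2, the high-value users' cost threshold for sensing moves from $r^2+o(1)$ to $r+o(1)$. Each switch loses value $n$, while low-value switches lose nothing. Hence
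$$
B_0=(1-r^2+o(1))\sqrt n,\qquad V(0)-V(\Phi)=(r-r^2+o(1))\sqrt n .
$$
By (6), $\rho\to1/(2(1+r))$. Letting $r\to1$ completes the case $K=2$ of part (a).

*The bound $3/7$ on the uniform population.* Take
$$
f=(n,\,2n),\qquad p=(1/4,\ n-1/4).
$$
Class 0 has mass $1/(4n)$ and contributes $o(1)$ to $V$. Class 1 has mass tending to one, and its switches to sensing grade 1 leave $V$ unchanged.

Class 2 consists of the values $v=1-(1/2-t)/n$ with $0<t\le1/2$, and there $a_1(v)=1/4-t$. The cost threshold for sensing moves from $(1/4-t)_+$ to $1/2-t+o(1)$. Each requester pays $(1+o(1))n$, each switch loses value $(1+o(1))n$, and $dv=dt/n$. Therefore
$$
B_0\to\frac14\cdot\frac34+\int_0^{1/2}\big[1-(\tfrac14-t)_+\big]\,dt=\frac{21}{32},
$$
$$
V(0)-V(\Phi)\to\int_0^{1/2}\big[(\tfrac12-t)-(\tfrac14-t)_+\big]\,dt=\frac3{32}.
$$
By (6), $\rho\to3/7$. Lemma 1 and Theorem 1(a) now give part (b).

### F.3 Three grades

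Let $v$ be $1/2$ or $1$ with equal probabilities. For large $n$, take
$$
s=0,\qquad f=(32,96,n),\qquad g=(64,65,n^2),\qquad p=(8,72,n-32).
$$
The low value is in class 1, with $(a_1,a_2,a_3)=(8,\,40,\,n/2-8)$. The high value is in class 3, with $(a_1,a_2,a_3)=(0,\,64,\,n-32)$. Nobody requests grade 2.

At $\Phi=0$, high-value users with $c>64/65$ request. Thus
$$
B_0\ge\frac{n-32}{130},\qquad W(0)\le96+\mathbb E\,(n-cn^2)_+=96.5 .
$$

*Cross-quality equilibria.* Users with sufficiently small costs sense grade 3. So $T_2>0$, and (3) gives $\Phi_2=\Phi_1$. Moreover, $S_3\ge\min(1,\Delta_3/n^2)$ and $\Delta_3S_3\le n$, which imply $\Delta_3\le n^{3/2}$.

Suppose $\Phi_1<1$. For large $n$, all low-value users with $c>41/65$ then request. This gives $R_1\ge12/65$ and $\Phi_1=8R_1/T_1\ge96/65$, a contradiction.

Hence $\Phi_2=\Phi_1\ge1$. Every high-value user with $c<1$ senses, because $64+\Phi_2-65c>0$. By (4),
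$$
G\le B(\Phi)=8R_1\le4 .
$$
So $W(\Phi)\le100.5$ and $\rho\le520/(n-32)$. With Lemma 1, this completes part (a).

*Matching-quality equilibria.* Here $\Phi_2=0$. Also $\Phi_1<56$, since otherwise all low-value users sense and grade 1 receives no payments. From $S_3\ge\min\{1,(\Phi_3-56)/n^2\}$ and $\Phi_3S_3\le n$, we get $\Phi_3\le56+n^{3/2}$.

For large $n$, high-value users with $c>64/65$ therefore still request. Since $S_3\le(n+\Phi_3)/n^2$,
$$
\frac{\Phi_3(n+\Phi_3)}{n^2}\ge\Phi_3S_3\ge\frac{n-32}{130}.
$$
As $n\Phi_3=O(n^{5/2})$, this yields $\Phi_3^2\ge(1-o(1))\,n^3/130$. Consequently,
$$
W(\Phi)\ge\mathbb E\,(\Phi_3-cn^2)_+=\frac{\Phi_3^2}{2n^2}\ge(1-o(1))\,\frac n{260}.
$$
This proves part (c). ∎
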